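\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title[The price of contraction]{The Price of Contraction in Diffusion Probabilistic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A diffusion probabilistic model (DPM) can be given a contractive backward process if its score estimate is Lipschitz. True scores need not be Lipschitz, so contraction may cost accuracy. We bound this cost, sharply in the worst case, assuming only that the data have finite variance. For every such distribution, restricting the denoiser to Lipschitz constant $K\ge2$ has the same effect on the optimal risk, up to absolute constants, as multiplying the noise level by $1+\Theta(1/K)$. The upper bound is achieved by an explicit transformation of the Bayes denoiser. Consequently every distribution has a contractive DPM whose total score matching loss is at most $2I/(K-1)$, where $I$ is the mutual information between the data and their least noisy version. The order $I/K$ is optimal, and the dimension does not appear. For $K=1$, we show that every prior admits a convex penalty whose least squares estimator has risk at most twice the noise variance times the mutual information. The constant two is sharp.
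\end{abstract}

\maketitle

\section{Introduction}
\label{sc1}

Diffusion probabilistic models (DPMs) generate data by adding noise in a \emph{forward process} and learning to remove it in a \emph{backward process} \cite{Ho20,Song20}. The backward drift is built from an estimate of the score, or equivalently from a denoiser. The sensitivity of the sampler to perturbations is governed by the Lipschitz constant of this denoiser.

Tang and Zhao \cite{TZ} proposed to choose the forward process so that the backward process contracts, and called the resulting models \emph{contractive DPMs} (CDPMs). Their condition asks the forward drift to dominate the Lipschitz constants of the true and estimated scores. For general data, this requirement is problematic. For two equally likely points at distance $D$, observed at noise level $u$, the Bayes denoiser has Lipschitz constant $D^2/(4u^2)$. For other distributions the constant is infinite \cite{BP}. One can force the denoiser to be Lipschitz, but it then differs from the Bayes denoiser. This leads to the question:
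$$\textit{How much accuracy must a DPM give up in order to be contractive?}$$

One might expect the answer to deteriorate with the dimension, the diameter or the separation of the modes. We show that it is controlled by the Bayes risk alone, as a function of the noise level. For every data distribution,
$$\textit{a Lipschitz constraint $K$ acts like an increase of the noise level by a fraction of order $1/K$.}$$
Our contributions are the following.

\medskip
{\bf Methodology}: Let $m_u$ be the Bayes denoiser at noise level $u$, and let $\kappa=K/(K-1)$. We define a denoiser $\psi_u$ by
\begin{equation}
\label{eq:psi}
\psi_u(y)=m_{\kappa u}\Big(y+\frac{y-\psi_u(y)}{K-1}\Big).
\end{equation}
In words, it enlarges its own estimate of the noise by the factor $\kappa$, and then denoises at the higher level. The solution is unique and globally $K$-Lipschitz, however irregular $m_{\kappa u}$ is.

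\medskip
{\bf Theory}: Let $M(u)$ be the Bayes risk, and $M_K(u)$ the infimum of the risk over $K$-Lipschitz denoisers. We prove that for every distribution with finite variance and every $K\ge2$,
\begin{equation}
\label{eq:sandwich}
\frac14\,M\Big(u+\frac{u}{2K-1}\Big)\le M_K(u)\le\Big(1+\frac1{2K-2}\Big)M\Big(u+\frac{u}{K-1}\Big).
\end{equation}
Thus the constraint can raise the risk by a large factor only just below a steep rise of $M$. Summed over noise levels, the losses telescope. We obtain a CDPM on the noise range $[u_0,u_1]$ whose Kullback--Leibler (KL) error is at most
$$\underbrace{\frac{\mbox{variance of the data}}{2u_1^2}}_{\text{initialization error}}+\underbrace{\frac{2I(u_0)}{K-1}}_{\text{price of contraction}},$$
where $I(u)$ is the mutual information between clean and noisy data. For $K=1$ we prove $M_1(u)\le2u^2I(u)$.

\medskip
{\bf Optimality}: Neither the factor $\kappa$ nor the constant $2$ in the bound on $M_1$ can be lowered. The order $I(u_0)/K$ cannot be improved, even if $K$ varies with the noise level. On a fixed noise range, this identifies the worst-case trade-off between contraction and score matching for the linear designs of \cite{TZ}.

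\medskip
\noindent
{\bf Literature review}.
Wasserstein analyses of DPMs usually assume Lipschitz or one-sided Lipschitz scores \cite{KFL,GNZ,TZ}. Dimension-free bounds on the true score are known for Lipschitz and H\"older perturbations of strongly log-concave laws \cite{BP,Ste}. For arbitrary data, the score Jacobian is controlled on average \cite{Ben}. The closest distribution-free work is by Gao and Jiao \cite{GJ}. They give sharp dimension-dependent regularity bounds, and show that the normalized Jacobian can reach order $d$ along almost all backward trajectories. Our results show that a different, nearly optimal score is globally Lipschitz with a constant chosen in advance.

Lipschitz denoisers are also assumed in plug-and-play methods \cite{Ryu} and approximate message passing \cite{BMN}. Gribonval \cite{Gri} showed that the Bayes denoiser is a penalized least squares estimator, with a penalty that is in general not convex. Celentano and Montanari \cite{CM} showed, for product priors, that convex penalties lose accuracy unless the smoothed prior is log-concave. We are not aware of earlier upper bounds like ours for arbitrary priors.

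Our proofs use the I--MMSE identity \cite{GSV}, Moreau's regularization \cite{Mor}, transport under an information constraint \cite{BWO}, and Talagrand's inequality \cite{Tal}. Dilating the noise is a known device in coding theory \cite{TiZ}. The lower bound uses two posterior replicas. It is a quantitative instance of the principle that an unstable Bayes risk obstructs stable estimators; see \cite{YZ}. The link between denoising risk and likelihood is from \cite{Kin,Song21,KBV}.

\medskip
Section \ref{sc2} expresses contraction in terms of denoisers. Section \ref{sc3} states the main results, and Section \ref{sc4} draws consequences for penalized least squares. Section \ref{sc5} concludes. All proofs are in the Appendix.

\section{Background on Scores and Denoisers}
\label{sc2}

\subsection{Denoising and information}
Let $X\sim\mu$ take values in $\R^d$, with $V:=\E|X-\E X|^2<\infty$. This is our only standing assumption. Let $Z\sim\mathcal N(0,\Id)$ be independent of $X$, and let $\mu_u$ be the law of $X+uZ$. For a Borel map $\psi:\R^d\to\R^d$, set
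$$\Risk_u(\psi):=\E|\psi(X+uZ)-X|^2 .$$
The minimizer is $m_u(y):=\E[X\mid X+uZ=y]$. Its risk $M(u)$ is nondecreasing in $u$ and at most $V$. The I--MMSE identity \cite{GSV} states that the mutual information $I(u):=I(X;X+uZ)$ satisfies
\begin{equation}
\label{eq:immse}
I(u)=\int_u^\infty M(r)\,\frac{dr}{r^3}.
\end{equation}
Comparing $\mu_u$ with a Gaussian, or with a uniform mixture of Gaussians \cite{YB}, gives
\begin{equation}
\label{eq:Ibound}
I(u)\le\frac d2\log\Big(1+\frac{V}{du^2}\Big),\qquad I(u)\le\log N(\varepsilon)+\frac{\varepsilon^2}{2u^2},
\end{equation}
where $N(\varepsilon)$ is the number of balls of radius $\varepsilon$ needed to cover the support of $\mu$.

\subsection{Linear designs}
Fix a smallest noise level $u_0>0$. Consider the forward process
$$dX_t=b(t)X_t\,dt+\sigma(t)\,dB_t,\qquad X_0\sim\mu_{u_0},\quad 0\le t\le T,$$
with $b$ and $\sigma>0$ continuous. This includes the OU, VE, VP and subVP models and their contractive versions in \cite{TZ}. As in \cite{Kar}, $X_t$ has the law of $f(t)(X+g(t)Z)$, where
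$$f(t)=\exp\int_0^tb,\qquad g(t)^2=u_0^2+\int_0^t\frac{\sigma^2}{f^2}.$$
Put $u_1:=g(T)$, and let $p(t,\cdot)$ be the density of $X_t$. A family of denoisers $(\psi_u)$ corresponds to the score estimate
$$s(t,x)=\frac{\psi_{g(t)}(x/f(t))-x/f(t)}{f(t)g(t)^2},$$
and $\psi_u=m_u$ gives $\nabla\log p$. The backward process is
\begin{equation}
\label{eq:back}
d\overline X_t=a(T-t,\overline X_t)\,dt+\sigma(T-t)\,d\overline B_t,\qquad
\overline X_0/f(T)\sim\mathcal N(\E X,u_1^2\Id),
\end{equation}
with $a(t,x)=-b(t)x+\sigma(t)^2s(t,x)$. Since $\sigma^2=2f^2gg'$, the likelihood-weighted score matching loss is
\begin{equation}
\label{eq:loss}
\Loss:=\frac12\int_0^T\sigma(t)^2\,\E|s(t,X_t)-\nabla\log p(t,X_t)|^2dt
=\int_{u_0}^{u_1}\big(\Risk_u(\psi_u)-M(u)\big)\frac{du}{u^3}.
\end{equation}

\subsection{Contraction as a constraint on the denoiser}
We call $\psi$ \emph{$K$-stable} if
$$(\psi(y)-\psi(y'))\cdot(y-y')\le K|y-y'|^2\quad\mbox{for all }y,y'.$$
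We call it \emph{$K$-proximal} if it is $K$-Lipschitz and is the gradient of a convex function. Our lower bounds hold for all $K$-stable maps, and our upper bounds are achieved by $K$-proximal ones.

The backward drift is $a(t,x)=-bx+(2g'/g)(f\psi_g(x/f)-x)$. It contracts at rate $\alpha$, meaning
$$(a(t,x)-a(t,x'))\cdot(x-x')\le-\alpha|x-x'|^2,$$
if and only if $\psi_{g(t)}$ is stable with constant
\begin{equation}
\label{eq:K}
K(g(t))=1+\frac{(b(t)-\alpha)\,g(t)}{2g'(t)}.
\end{equation}
So a design with $b\ge\alpha$ prescribes a schedule $K(u)\ge1$. Larger constants require a larger dilation of the forward process:
\begin{equation}
\label{eq:dilation}
\log f(T)=\alpha T+2\int_{u_0}^{u_1}(K(u)-1)\frac{du}{u}.
\end{equation}

\section{Theory for the price of contraction}
\label{sc3}

\subsection{Denoising error at one noise level}
The following is our main result.

\begin{theorem}
\label{thm:main}
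Let $\mu$ be any distribution on $\R^d$ with finite variance, and let $u>0$.
\begin{enumerate}
\item[(i)] For $K\ge1$, every $K$-stable $\psi$ satisfies
$$\Risk_u(\psi)\ge\Big(1-K\Big(1-\frac u{u'}\Big)\Big)_+^2M(u')\qquad\mbox{for all }u'>u.$$
\item[(ii)] For $K>1$ and $\kappa=K/(K-1)$, equation \eqref{eq:psi} has a unique solution. This solution is $K$-proximal, and
\begin{equation}
\label{eq:upper}
\Risk_u(\psi_u)\le K\kappa u^2\big(I(u)-I(\kappa u)\big)\le\frac{1+\kappa}{2}M(\kappa u).
\end{equation}
Moreover, $(\psi_u(y)-y)/u^2$ is the score of a probability density.
\item[(iii)] There is a $1$-proximal $\psi$ with $\Risk_u(\psi)\le2u^2I(u)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix A. Taking $u'=2Ku/(2K-1)$ in (i) and combining with (ii) gives \eqref{eq:sandwich}. The coefficient in (i) is positive exactly when $u'<\kappa u$. Hence the two bounds identify the same threshold $\kappa u$ for every distribution.

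Part (iii) concerns contraction without any dilation. It was observed in \cite{TZ} that VE contracts at high noise, but may stop doing so near the data. By \eqref{eq:K}, a $1$-proximal denoiser makes the VE backward drift non-expansive. Such a denoiser exists at every level, and by \eqref{eq:Ibound} its risk is $O(ku^2\log(1/u))$ for data of covering dimension $k$.

\subsection{A CDPM for every distribution}
Fix $K\ge2$, $\alpha>0$ and $0<u_0<u_1$. We use the design
\begin{equation}
\label{eq:design}
b=2(K-1)+\alpha,\qquad\sigma(t)=\sqrt2\,u_0e^{(b+1)t},\qquad T=\log(u_1/u_0).
\end{equation}
It does not depend on $\mu$ or $d$, and it has $f(t)=e^{bt}$ and $g(t)=u_0e^t$.

For the discrete version, suppose that $u_1=\kappa^nu_0$ for an integer $n$, and set $r_j=\kappa^ju_0$. In the variable $y=x/f$, the ancestral sampler of \cite{Ho20} starts from $\widehat Y_n\sim\mathcal N(\E X,u_1^2\Id)$ and iterates
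\begin{equation}
\label{eq:ddpm}
\widehat Y_j=\kappa^{-2}\widehat Y_{j+1}+(1-\kappa^{-2})\,\psi_{r_{j+1}}(\widehat Y_{j+1})+r_j\sqrt{1-\kappa^{-2}}\,\xi_j,
\end{equation}
with independent standard Gaussian vectors $\xi_j$.

\begin{theorem}
\label{thm:cdpm}
Let $\mu$ have finite variance. Use the design \eqref{eq:design} and the denoisers \eqref{eq:psi}.
\begin{enumerate}
\item[(i)] The backward process \eqref{eq:back} contracts at rate $\alpha$, and
$$\Loss\le\frac{2I(u_0)}{K-1},\qquad
\KL\big(\mu_{u_0}\,|\,\mathrm{Law}(\overline X_T)\big)\le\frac{V}{2u_1^2}+\frac{2I(u_0)}{K-1}.$$
\item[(ii)] The sampler \eqref{eq:ddpm} takes $n\le K\log(u_1/u_0)$ steps. In the variable $x$, each step is $\kappa^{-\alpha}$-Lipschitz, and
$$\KL\big(\mu_{u_0}\,|\,\mathrm{Law}(\widehat Y_0)\big)\le\frac{V}{2u_1^2}+\frac{5I(u_0)}{K-1}.$$
\end{enumerate}
\end{theorem}

The proof is in Appendix B. The score estimate is Lipschitz with constant $L(t)=(K-1)/(f(t)g(t))^2$, so that $b-L(t)\sigma(t)^2=\alpha$. This is the contractive condition of \cite{TZ} on the estimated score, with the Lipschitz constant allowed to depend on time.

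There are two useful regimes. If $V=O(d)$ and $u_0$ is fixed, then $I(u_0)=O(d)$. A constant $K$ then costs $O(1/K)$ nats per coordinate, for all data and in all dimensions. If instead $K\ge1+2I(u_0)/\varepsilon^2$ and $u_1^2\ge V/\varepsilon^2$, Pinsker's inequality shows that $\overline X_T$ is within $\varepsilon$ of $\mu_{u_0}$ in total variation. For data of covering dimension $k$, this needs only $K=O(k\varepsilon^{-2}\log(1/u_0))$, whereas the Bayes denoiser may have Lipschitz constant of order $u_0^{-2}$.

\subsection{Optimality}
The extremal example is the sparse two-point prior of \cite{DJHS}. Let $\nu_p$ be the law of $\ell\cdot\mathrm{Bernoulli}(p)$, where $\ell=\sqrt{2\log(1/p)}$.

\begin{theorem}
\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\mu=\nu_p$, and fix $K\ge1$ and $0<u<1$. As $p\to0$, we have $M(u)=o(p\ell^2)$ and $I(u)=(\frac12+o(1))p\ell^2$. Uniformly over $K$-stable $\psi$,
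$$\Risk_u(\psi)\ge\big((1-K+Ku)_+^2-o(1)\big)p\ell^2.$$
If $K\ge2$ and $[u_0,u_1]=[\frac12,1]$, every family of $K$-stable denoisers has
$$\Loss\ge\Big(\frac23-o(1)\Big)\frac{I(u_0)}{K}.$$
\item[(ii)] Let $[u_0,u_1]=[1,2]$. For every $\Lambda\ge1$ there is a finitely supported $\mu$, with $I(u_0)>0$, with the following property. If $\psi_u$ is $K(u)$-stable, where $K(u)\ge1$ and $\int_1^2K(u)\,du/u\le\Lambda$, then
$$\Loss\ge\frac{I(u_0)}{1300\,\Lambda}.$$
\end{enumerate}
Both lower bounds on $\Loss$ remain valid for products of independent copies of $\mu$.
\end{theorem}

The proof is in Appendix C. With $K=1$, part (i) shows that the constant $2$ in Theorem \ref{thm:main}(iii) is sharp. If $1\le\kappa'<\kappa$, choose $1/\kappa<u<1/\kappa'$ to get $M_K(u)/M(\kappa'u)\to\infty$. So $\kappa$ cannot be lowered, even at the expense of a constant factor.

By \eqref{eq:dilation}, Theorems \ref{thm:cdpm} and \ref{thm:sharp}(ii) give the optimal design trade-off. To guarantee $\Loss\le\varepsilon I(u_0)$ for all data on the range $[1,2]$, a dilation $f(T)=\exp(\Theta(1/\varepsilon))$ is both necessary and sufficient, for fixed $\alpha$ as $\varepsilon\to0$.

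The example also shows that a small average Jacobian does not by itself yield a good Lipschitz approximation. We have $\E\,m_u'(X+uZ)=M(u)/u^2=o(p\ell^2)$. Yet for $1-1/K<u<1$, the squared $L^2$ distance from $m_u$ to every $K$-Lipschitz map is at least of order $p\ell^2$.

\section{Connections between CDPM and penalized least squares}
\label{sc4}

By convex duality \cite{Mor}, a $K$-proximal map has the form
\begin{equation}
\label{eq:pls}
\psi(y)=\argmin_z\Big\{\frac12|y-z|^2+\mathrm{pen}(z)\Big\},
\end{equation}
where the objective is $1/K$-strongly convex. When $K=1$, the penalty itself is convex. Theorem \ref{thm:main} therefore says that the Bayes risk can always be approached by a strongly convex program with a dimension-free modulus. The same holds without a prior.

\begin{theorem}
\label{thm:minimax}
Let $\Theta\subset\R^d$ be nonempty and compact, with covering numbers $N(\varepsilon)$. Let
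$$M^*(u):=\inf_\psi\sup_{x\in\Theta}\E|\psi(x+uZ)-x|^2$$
be the minimax risk over all estimators.
\begin{enumerate}
\item[(i)] For $K>1$, some $K$-proximal estimator has maximal risk on $\Theta$ at most $\frac{1+\kappa}2M^*(\kappa u)$. If $\Theta$ is convex, this is at most $\frac{1+\kappa}{2}\kappa^2M^*(u)$.
\item[(ii)] For some convex penalty, the estimator \eqref{eq:pls} has maximal risk on $\Theta$ at most
$$\inf_{\varepsilon>0}\big\{\varepsilon^2+2u^2\log N(\varepsilon)\big\}.$$
\end{enumerate}
\end{theorem}

The proof is in Appendix D. On every compact convex set, a $2$-Lipschitz estimator is thus minimax within a factor $6$. In contrast, projection onto the set can miss the minimax rate \cite{Cha}. Part (ii) shows that a convex penalty attains the entropy bound of Yang and Barron \cite{YB} on every compact set, convex or not. We make no claim that this penalty is efficiently computable.

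\section{Conclusion}
\label{sc5}

Contraction of the backward process is compatible with accurate score matching for all data. A Lipschitz constant $K$ corresponds to a noise margin of order $1/K$. It costs at most a fraction $O(1/K)$ of the mutual information, and no linear design does better in the worst case.

Our results have three limits. First, they concern the population loss, and say nothing about the number of samples needed to learn $\psi_u$. Second, the error is measured along the forward process, as in training, while the Wasserstein bound of \cite{TZ} assumes small error along the sampler. With the design held fixed, no Wasserstein bound of order $o(\sqrt d)$ can hold for all data. Indeed, the output of \eqref{eq:ddpm} has dimension-free Gaussian concentration, and the uniform law on $\pm(1,\dots,1)$ does not. Third, the best constant $c$ in $\Loss\le(c+o(1))I(u_0)/K$, as $K\to\infty$, remains open. Our proofs place it between $2/3$ and $3/2$.

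\begin{thebibliography}{99}
\bibitem{BWO} Y.~Bai, X.~Wu, and A.~\"Ozg\"ur. Information constrained optimal transport: from Talagrand, to Marton, to Cover. \emph{IEEE Trans. Inform. Theory}, 69, 2023.
\bibitem{Ben} J.~Benton, V.~De Bortoli, A.~Doucet, and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. In \emph{ICLR}, 2024.
\bibitem{BMN} R.~Berthier, A.~Montanari, and P.-M.~Nguyen. State evolution for approximate message passing with non-separable functions. \emph{Inf. Inference}, 9, 2020.
\bibitem{BP} G.~Brigati and F.~Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205, 2024.
\bibitem{CM} M.~Celentano and A.~Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.}, 50, 2022.
\bibitem{Cha} S.~Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.}, 42, 2014.
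\bibitem{Chen} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, and A.~R.~Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. In \emph{ICLR}, 2023.
\bibitem{DJHS} D.~L.~Donoho, I.~M.~Johnstone, J.~C.~Hoch, and A.~S.~Stern. Maximum entropy and the nearly black object. \emph{J. Roy. Statist. Soc. Ser. B}, 54, 1992.
\bibitem{GNZ} X.~Gao, H.~M.~Nguyen, and L.~Zhu. Wasserstein convergence guarantees for a general class of score-based generative models. arXiv:2311.11003, 2023.
\bibitem{GJ} Y.~Gao and Y.~Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978, 2026.
\bibitem{Gri} R.~Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? \emph{IEEE Trans. Signal Process.}, 59, 2011.
\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
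\bibitem{HP} U.~G.~Haussmann and E.~Pardoux. Time reversal of diffusions. \emph{Ann. Probab.}, 14, 1986.
\bibitem{Ho20} J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion probabilistic models. In \emph{NeurIPS}, 2020.
\bibitem{Kar} T.~Karras, M.~Aittala, T.~Aila, and S.~Laine. Elucidating the design space of diffusion-based generative models. In \emph{NeurIPS}, 2022.
\bibitem{Kin} D.~P.~Kingma, T.~Salimans, B.~Poole, and J.~Ho. Variational diffusion models. In \emph{NeurIPS}, 2021.
\bibitem{KBV} X.~Kong, R.~Brekelmans, and G.~Ver Steeg. Information-theoretic diffusion. In \emph{ICLR}, 2023.
\bibitem{KFL} D.~Kwon, Y.~Fan, and K.~Lee. Score-based generative modeling secretly minimizes the Wasserstein distance. In \emph{NeurIPS}, 2022.
\bibitem{Mor} J.-J.~Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 93, 1965.
\bibitem{Ryu} E.~K.~Ryu, J.~Liu, S.~Wang, X.~Chen, Z.~Wang, and W.~Yin. Plug-and-play methods provably converge with properly trained denoisers. In \emph{ICML}, 2019.
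\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8, 1958.
\bibitem{Song21} Y.~Song, C.~Durkan, I.~Murray, and S.~Ermon. Maximum likelihood training of score-based diffusion models. In \emph{NeurIPS}, 2021.
\bibitem{Song20} Y.~Song, J.~Sohl-Dickstein, D.~P.~Kingma, A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through stochastic differential equations. In \emph{ICLR}, 2021.
\bibitem{Ste} A.~St\'ephanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.
\bibitem{Tal} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.
\bibitem{TZ} W.~Tang and H.~Zhao. Contractive diffusion probabilistic models. arXiv:2401.13115, 2024.
\bibitem{TiZ} J.-P.~Tillich and G.~Z\'emor. The Gaussian isoperimetric inequality and decoding error probabilities for the Gaussian channel. \emph{IEEE Trans. Inform. Theory}, 50, 2004.
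\bibitem{YB} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27, 1999.
\bibitem{YZ} X.~Yu and I.~Zadik. Stable algorithms lower bounds for estimation. Preprint, 2026.
\end{thebibliography}

\appendix
\section*{Appendix}

\subsection*{A. Proof of Theorem \ref{thm:main}}

Replacing $X$ by $X/u$ and $\psi$ by $\psi(u\,\cdot)/u$, we may assume $u=1$. Write $Y=X+Z$ and $\Risk=\Risk_1$.

\begin{proof}[Proof of (i)]
We may assume $\Risk(\psi)<\infty$. Let $v=1/u'$ and $W=vX+Z$, so that $Y=W+(1-v)X$. Let $X'$ be a conditionally independent copy of $X$ given $W$, and put $Y'=W+(1-v)X'$. Since $Y-Y'=(1-v)(X-X')$, stability gives
$$(\psi(Y)-\psi(Y'))\cdot(X-X')\le K(1-v)|X-X'|^2.$$
Let $\zeta=X-\E[X\mid W]$, so that $\E|\zeta|^2=\E[X\cdot\zeta]=M(u')$. By exchangeability and conditional independence, the left side has expectation $2\E[\psi(Y)\cdot\zeta]$. The right side has expectation $2K(1-v)M(u')$. Hence
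$$(1-K(1-v))M(u')\le\E[(X-\psi(Y))\cdot\zeta]\le\sqrt{\Risk(\psi)M(u')}.\qedhere$$
\end{proof}

Both upper bounds come from the next lemma.

\begin{lemma}
\label{lem:key}
Let $K\ge1$, $\beta>0$ and $\varphi\in L^1(\mu)$. Suppose that
$$H(w):=\beta\log\int\exp\Big(\frac{x\cdot w-\varphi(x)}{\beta}\Big)\mu(dx)$$
is finite on $\R^d$. Then the equation $z=\nabla H(y-z/K)$ has a unique solution $z=\psi(y)$. The map $\psi$ is $K$-proximal and takes values in the closed convex hull of the support of $\mu$.

Moreover, let $W=(1-1/K)X+Z$. For any square integrable $W'$ on the same probability space with $H(W')$ integrable,
$$\frac{\Risk(\psi)}K\le\E\big[(X-\psi(Y))\cdot(W'-W)\big]+\E\big[H(W')+\varphi(X)-X\cdot W'\big]+\beta I(1).$$
\end{lemma}

\begin{proof}
The function $H$ is smooth and convex. Let $H^*$ be its convex conjugate. The equation for $z$ is equivalent to $y-z/K\in\partial H^*(z)$, that is,
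$$z=\argmin_{z'}\Big\{H^*(z')+\frac{|z'|^2}{2K}-z'\cdot y\Big\}.$$
The function $H^*+|\cdot|^2/(2K)$ is $1/K$-strongly convex. So the minimizer is unique and $K$-Lipschitz in $y$, and it is the gradient of the conjugate function
$$G(y)=\min_w\Big\{H(w)+\frac K2|y-w|^2\Big\}.$$
The claim on the values of $\psi$ holds because $\nabla H(w)$ is the mean of a tilt of $\mu$.

Write $\psi=\psi(Y)$ and $m=\E[X\mid Y]$. The subgradient inequality, followed by Fenchel's inequality, gives
$$H^*(m)\ge H^*(\psi)+\Big(Y-\frac\psi K\Big)\cdot(m-\psi)\ge\psi\cdot W'-H(W')+\Big(Y-\frac\psi K\Big)\cdot(m-\psi).$$
Let $\mu^Y$ be the conditional law of $X$ given $Y$. By the Gibbs variational principle, for every $w$,
$$H(w)\ge m\cdot w-\E[\varphi(X)\mid Y]-\beta\,\KL(\mu^Y|\mu).$$
Thus $H^*(m)\le\E[\varphi(X)\mid Y]+\beta\,\KL(\mu^Y|\mu)$. The two bounds on $H^*(m)$ are integrable, and $\E\,\KL(\mu^Y|\mu)=I(1)$. Therefore
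$$\E\Big[\Big(Y-\frac\psi K\Big)\cdot(m-\psi)\Big]\le\E\big[H(W')+\varphi(X)-\psi\cdot W'\big]+\beta I(1).$$
The vector $Y-\psi/K$ is a function of $Y$, so we may replace $m$ by $X$ on the left. Since $Y-\psi/K=W+(X-\psi)/K$, the left side equals $\E[W\cdot(X-\psi)]+\Risk(\psi)/K$. Rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $v=1/\kappa=1-1/K$. Apply Lemma \ref{lem:key} with
$$\beta=\kappa,\qquad\varphi(x)=\frac v2|x|^2,\qquad W'=W=vX+Z.$$
The function $H$ lies between an affine function and $\kappa|w|^2/2$, so the hypotheses hold. We have $\nabla H(w)=\E[X\mid W=w]=m_\kappa(\kappa w)$. Hence the equation in the lemma is \eqref{eq:psi}.

The log-density of the law of $(X,W)$ with respect to the product of its marginals is $v(x\cdot w-\varphi(x)-H(w))$. Its expectation is $I(X;W)=I(\kappa)$, so
$$\E[H(W)+\varphi(X)-X\cdot W]=-\kappa I(\kappa).$$
The lemma now gives $\Risk(\psi)\le K\kappa(I(1)-I(\kappa))$. By \eqref{eq:immse} and the monotonicity of $M$,
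$$K\kappa\big(I(1)-I(\kappa)\big)\le K\kappa\,\frac{1-v^2}2M(\kappa)=\frac{1+\kappa}2M(\kappa).$$

Finally, $\psi(y)-y$ is the gradient of $G(y)-|y|^2/2$. Taking $w=vy$ in the formula for $G$ gives
$$e^{G(y)-|y|^2/2}\le\Big(\int e^{-v^2|x-y|^2/2}\mu(dx)\Big)^{\kappa}\le\int e^{-v^2|x-y|^2/2}\mu(dx).$$
The right side is integrable in $y$, so the left side can be normalized to a density.
\end{proof}

\begin{proof}[Proof of (iii)]
Here $K=1$ and $W=Z$. In the first two steps, $\mu=\sum_iq_i\delta_{x_i}$ has finitely many atoms, with all $q_i>0$. A single atom is trivial, so we assume $I(1)>0$.

\smallskip
{\bf Step 1}. We choose $\beta$ and $\varphi$. Fix $\eta>0$, and minimize
$$\Psi(\beta,\varphi)=\beta I(1)+\sum_iq_i\varphi(x_i)+\E H(Z)$$
over $\beta\ge\eta$ and all $\varphi$. Adding a constant to $\varphi$ does not change $\Psi$, so we may normalize $\sum_iq_i\varphi(x_i)=0$. Jensen's inequality then gives $\Psi\ge\beta I(1)$. Keeping one term in the sum defining $H$ gives $\Psi\ge-\varphi(x_i)+\beta\log q_i$ for each $i$. So the normalized sublevel sets are compact, and a minimizer exists.

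At this minimizer, set
$$\pi_i(w)=q_i\exp\Big(\frac{x_i\cdot w-\varphi(x_i)-H(w)}{\beta}\Big).$$
Then $\pi(w)$ is a probability vector, and
$$\frac{\partial H(w)}{\partial\varphi(x_i)}=-\pi_i(w),\qquad\frac{\partial H(w)}{\partial\beta}=-\KL(\pi(w)|q).$$
These derivatives are bounded, so we may differentiate under the expectation. With $I':=\E\,\KL(\pi(Z)|q)$, the optimality conditions are
$$\E\,\pi_i(Z)=q_i,\qquad I'\le I(1),\qquad I'=I(1)\ \mbox{ if }\beta>\eta.$$
In particular, $\beta(I(1)-I')\le\eta I(1)$.

\smallskip
{\bf Step 2}. We choose $W'$. Let $W'\sim\mathcal N(0,\Id)$, and given $W'$, let $X=x_i$ with probability $\pi_i(W')$. By Step 1, $X\sim\mu$ and $I(X;W')=I'$. The definition of $\pi_i$ gives
$$\E[H(W')+\varphi(X)-X\cdot W']=-\beta I'.$$
Talagrand's inequality \cite{Tal} states that $W_2^2(\nu,\gamma)\le2\KL(\nu|\gamma)$ for $\gamma=\mathcal N(0,\Id)$ and every $\nu$. Apply it to the law of $W'$ given $X=x_i$, for each $i$. We obtain a vector $Z$ whose conditional law given $X$ is $\gamma$, and for which
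$$\E|W'-Z|^2\le2I(X;W')\le2I(1).$$
This $Z$ is independent of $X$, so Lemma \ref{lem:key} applies. By the Cauchy--Schwarz inequality,
$$\Risk(\psi)\le\sqrt{2I(1)\Risk(\psi)}+\eta I(1)\le\tfrac12\Risk(\psi)+(1+\eta)I(1).$$
Hence $\Risk(\psi)\le2(1+\eta)I(1)$.

\smallskip
{\bf Step 3}. For general $\mu$, take finitely valued functions $X_k$ of $X$, with values in the support of $\mu$, that converge to $X$ almost surely and in $L^2$. Let $M_k$ and $I_k$ be the corresponding Bayes risk and information.

Bounded Lipschitz maps are dense in $L^2(\mu_r)$, and the risk of each such map converges as $k\to\infty$. So $\limsup_kM_k(r)\le M(r)$ for every $r>0$. The $M_k$ are uniformly bounded, so \eqref{eq:immse} and the reverse Fatou lemma give $\limsup_kI_k(1)\le I(1)$.

Let $\psi^k$ be the map from Step 2 for $X_k$, with $\eta=1/k$. These maps are $1$-Lipschitz and have bounded risks, so $\psi^k(0)$ is bounded. A subsequence converges locally uniformly to a map $\psi$. The convex potentials, normalized at the origin, also converge, so $\psi$ is $1$-proximal. Fatou's lemma gives $\Risk(\psi)\le2I(1)$. The values of $\psi$ again lie in the closed convex hull of the support of $\mu$.
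\end{proof}

\subsection*{B. Proof of Theorem \ref{thm:cdpm}}

(i) For the design \eqref{eq:design} we have $g'/g=1$. Contraction follows from \eqref{eq:K} and Theorem \ref{thm:main}(ii).

The function $I$ decreases to zero, so \eqref{eq:upper} gives
$$\int_{u_0}^\infty\Risk_u(\psi_u)\frac{du}{u^3}\le K\kappa\int_{u_0}^\infty\big(I(u)-I(\kappa u)\big)\frac{du}u=K\kappa\int_{u_0}^{\kappa u_0}I(u)\frac{du}u\le(K\kappa\log\kappa)\,I(u_0).$$
The integrand in \eqref{eq:loss} is nonnegative. Extending that integral to infinity and using \eqref{eq:immse}, we get
$$\Loss\le(K\kappa\log\kappa-1)\,I(u_0).$$
Put $h=1/(K-1)\le1$, so that $K\kappa\log\kappa=(1+h)^2\log(1+h)/h$. The third derivative of $(1+h)^2\log(1+h)$ is at most $2$ for $h\ge0$. Taylor's formula gives
$$K\kappa\log\kappa-1\le\frac32h+\frac13h^2\le2h.$$

By the implicit function theorem, $\psi_u(y)$ is continuous in $(u,y)$. So the drift of \eqref{eq:back} is continuous and globally Lipschitz in space. The time reversal of the forward process solves the same equation with $\nabla\log p$ in place of $s$, started from $p(T,\cdot)$ \cite{HP}. By Girsanov's theorem with localization (see \cite[Section 5]{Chen}), the KL divergence of its path law from that of \eqref{eq:back} is at most $\Loss$ plus the divergence of the initial laws. By scale invariance and convexity, the latter is
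$$\KL\big(\mu_{u_1}\,|\,\mathcal N(\E X,u_1^2\Id)\big)\le\frac{V}{2u_1^2}.$$
Passing to the terminal marginals proves (i).

\smallskip
(ii) Since $\log\kappa\ge1/K$, we have $n\le K\log(u_1/u_0)$. In the variable $y$, one step has Lipschitz constant at most
$$1+(K-1)(1-\kappa^{-2})\le1+2(K-1)\log\kappa\le\kappa^{2(K-1)}.$$
The factor $f$ is multiplied by $\kappa^{-b}$ in one step. So the constant in the variable $x$ is at most $\kappa^{-\alpha}$.

Let $Y_j=X+B_{r_j^2}$, where $B$ is a Brownian motion independent of $X$. Given $X,Y_n,\dots,Y_{j+1}$, the law of $Y_j$ is
$$\mathcal N\big(\kappa^{-2}Y_{j+1}+(1-\kappa^{-2})X,\ r_j^2(1-\kappa^{-2})\Id\big).$$
Compare the law of $(X,Y_n,\dots,Y_0)$ with the product of $\mu$ and the law of $(\widehat Y_n,\dots,\widehat Y_0)$. Data processing and the chain rule give
$$I(u_0)+\KL\big(\mu_{u_0}\,|\,\mathrm{Law}(\widehat Y_0)\big)\le\frac V{2u_1^2}+\sum_{j=0}^{n-1}\frac{1-\kappa^{-2}}{2r_j^2}\,\Risk_{r_{j+1}}(\psi_{r_{j+1}}).$$
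Insert the first bound in \eqref{eq:upper}. The sum telescopes, and is at most
$$\frac{(\kappa^2-1)K\kappa}{2}\,I(u_0)=(1+h)^2\Big(1+\frac h2\Big)I(u_0)\le(1+5h)\,I(u_0).$$
This proves (ii). \qed

\subsection*{C. Proof of Theorem \ref{thm:sharp}}

(i) We always have $M(r)\le p\ell^2$. Fix $r>1$. On the event $X=\ell$, the posterior odds of this event given $X+rZ$ equal
$$\frac1{1-p}\exp\Big(-\frac{\ell^2}2+\frac{\ell^2}{2r^2}+\frac{\ell Z}r\Big).$$
They tend to zero as $p\to0$, so $M(r)=(1-o(1))p\ell^2$. By \eqref{eq:immse} and dominated convergence, $I(1)=(\frac12+o(1))p\ell^2$.

For $u<1$, the information $I(u)$ lies between $I(1)$ and the entropy of $X$, which is also $(\frac12+o(1))p\ell^2$. It follows that
$$M(u)\int_u^1\frac{dr}{r^3}\le I(u)-I(1)=o(p\ell^2).$$
The bound on $\Risk_u(\psi)$ follows from Theorem \ref{thm:main}(i): fix $u'>1$, let $p\to0$, and then let $u'\downarrow1$. Since $\Risk_u\ge M(u)$, Fatou's lemma gives
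$$\liminf_{p\to0}\frac{\Loss}{p\ell^2}\ge\int_{1-1/K}^1(1-K+Ku)^2\frac{du}{u^3}\ge\frac1{3K}.$$
This proves (i).

\smallskip
Next consider a product prior, with coordinate Bayes risks $M^{(j)}$. Condition on all observed coordinates except the $j$th. The $j$th component of a $K$-stable map is then a $K$-stable function of $y_j$, and the law of the $j$th signal and observation is unchanged. So the risk in coordinate $j$ is at least $M^{(j)}(u)$, and it obeys Theorem \ref{thm:main}(i) with $M^{(j)}$ in place of $M$. Both $M$ and $I$ are additive over coordinates. This proves the assertion about independent copies, and we also use it for (ii).

\smallskip
(ii) Let $J=\lceil48\Lambda\rceil$, and let $c_j=1+j/J$ for $1\le j\le2J$. Let $X$ have independent coordinates, the $j$th being $c_j$ times a sample of $\nu_p$. Then $M^{(j)}(r)=c_j^2M_{\nu_p}(r/c_j)$, where $M_{\nu_p}$ is the Bayes risk of $\nu_p$. By the proof of (i), for $p$ small enough,
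$$\frac14M^{(j)}\Big(c_j+\frac1J\Big)-M^{(j)}\Big(c_j-\frac1J\Big)\ge\frac{p\ell^2}5\qquad\mbox{for all }j.$$

Since $\int_1^2K(u)\,du\le2\Lambda$, the set of $u\in[1,2]$ with $K(u)\le4\Lambda$ has length at least $1/2$. Fix such a $u$. At least $J/(8\Lambda)-3\ge J/(16\Lambda)$ indices $j$ satisfy
$$u+\frac1J\le c_j\le u+\frac1{8\Lambda}-\frac1J.$$
For each of them, $u'=c_j+1/J$ satisfies $K(u)(1-u/u')\le1/2$. So coordinate $j$ has excess risk at least $p\ell^2/5$. The other coordinates have nonnegative excess risk. Using $u^{-3}\ge1/8$, we get
$$\Loss\ge\frac12\cdot\frac18\cdot\frac J{16\Lambda}\cdot\frac{p\ell^2}5=\frac{Jp\ell^2}{1280\,\Lambda}.$$
Finally, $I(1)$ is at most the entropy of $X$, which is $(1+o(1))Jp\ell^2$. Taking $p$ small proves (ii). \qed

\subsection*{D. Proof of Theorem \ref{thm:minimax}}

Let $\mathcal A_K$ be the set of $K$-proximal maps with values in the convex hull of $\Theta$. It is convex. By the Arzel\`a--Ascoli theorem, it is compact for locally uniform convergence.

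For priors $\mu$ on $\Theta$, the risk $\Risk_u(\psi)$ is convex and continuous in $\psi\in\mathcal A_K$. It is also linear and weakly continuous in $\mu$. Sion's minimax theorem \cite{Sion} therefore gives
$$\min_{\psi\in\mathcal A_K}\ \sup_{x\in\Theta}\E|\psi(x+uZ)-x|^2=\sup_\mu\ \min_{\psi\in\mathcal A_K}\Risk_u(\psi).$$
The denoisers built in Appendix A belong to $\mathcal A_K$. For $K>1$, apply \eqref{eq:upper} and the inequality $M(\kappa u)\le M^*(\kappa u)$. For $K=1$, apply Theorem \ref{thm:main}(iii) and the second bound in \eqref{eq:Ibound}.

If $\Theta$ is convex, translate it to contain the origin. Then $\Theta/\kappa\subset\Theta$, and rescaling gives $M^*(\kappa u)\le\kappa^2M^*(u)$. \qed

\end{document}
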